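# THE OPTIMAL CONVERGENCE RATE BEYOND THE KANTOROVICH THRESHOLD FOR LARGE GAUSSIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ real polynomial equations in $d$ unknowns, given by a multiple of the identity plus an isotropic Gaussian map of fixed degree at least two with a nonzero constant term. For fixed $k$ and $d\to\infty$, we determine the least residual that any method can reach in a given ball with $k$ rounds of $o(d)$ function and Jacobian evaluations. Let the ball be sufficiently large. If a mean-square form of the Kantorovich hypothesis holds strictly, this residual decays with order four per two rounds. If the hypothesis fails, it decays only linearly. The optimal ratio is then $0.63526\ldots$ per round, whatever the degree and the variances.

**MSC 2020.** 65H10; 65Y20; 60B20.

**Keywords.** Two-step Newton method, Kantorovich hypothesis, majorizing sequence, trust-region method, random polynomial system, average-case complexity.

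## 1. INTRODUCTION

This paper asks how fast the equation
$$F(x)=0 \tag{1.1}$$
can be solved from values of $F$ and $F'$ when the starting point is not good enough for Newton's method. The benchmark is the two-step Newton method (TSNM)
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n), \tag{1.2}$$
which has order four and evaluates the pair $(F,F')$ twice per iteration. Its semilocal theory rests on the Kantorovich hypothesis [8]
$$L\eta\le\tfrac12, \tag{1.3}$$
where $\eta$ bounds the first step and $L$ is a Lipschitz constant of $F'(x_0)^{-1}F'$. Center-Lipschitz constants refine this theory, for Newton's method in [1] and for (TSNM) in the paper of Argyros and Khattri [2].

These results give sufficient conditions for one method. They leave open whether another method can keep a high order when such conditions fail and, if not, what the best rate is. We answer both questions for large random systems, under the following conditions $(\mathbf C_{\mathrm G})$:
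$$F(x)=\beta x+\sum_{p=0}^P\sqrt{a_p}\,W_p\,x^{\otimes p},\qquad x\in\mathbb R^d; \tag{1.4}$$

- all entries of the $d\times d^p$ matrices $W_p$ are independent $N(0,1/d)$ variables;
- the numbers $P\ge2$, $\beta\ge0$ and $a_p\ge0$ do not depend on $d$, and $a_0,a_P>0$.

Norms are Euclidean. Put
$$\xi(t)=\sum_{p=0}^Pa_pt^p,\qquad f(t)=\xi(t)-\beta^2t,\qquad \gamma=\min_{t>0}\frac{\xi(t)}t .$$
The function $f$ plays the part of the majorant. It has a least positive zero $t^\star$ exactly when
$$\gamma\le\beta^2. \tag{1.5}$$
We call (1.5) the *mean-square Kantorovich hypothesis*. For quadratic systems with $F'(0)=I$ it is (1.3), with mean squares in place of the bounds $\eta$ and $L$ (see §3).

A *method with $k$ rounds* chooses, in each round, at most $m=o(d)$ points of $\mathbb R^d$ and receives $F$ and $F'$ at them. After the last round it returns a point $\hat x$. Its choices are arbitrary Borel functions of the earlier answers and of an independent random seed. It may know $\xi$ and $\beta$, and its computing time is unrestricted. Thus $n$ iterations of (TSNM) form a method with $2n$ rounds.

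We fix a ball $\overline U(0,r)$ for the output, and let first $d\to\infty$ and then $k\to\infty$. Under $(\mathbf C_{\mathrm G})$ we prove the following.

1. The optimal residual $\rho_k$ after $k$ rounds is given by an explicit scalar recurrence, minimized over $k+1$ radii. A trust-region method with one evaluation per round comes arbitrarily close to it.
2. If (1.5) holds strictly and $r^2\ge t^\star$, then $\ln(1/\rho_k)$ has exact order $2^k$.
3. If (1.5) fails and $r$ is large enough, then
$$\lim_{k\to\infty}\rho_k^{1/k}=\theta^{3/2}=0.63526\ldots,\qquad\text{where } 2\theta^4+\theta^3=1,\quad\theta=0.73898\ldots. \tag{1.6}$$

The third statement is the main result. Beyond the threshold, every fixed residual can still be reached with a number of evaluations independent of $d$. However, no method does so superlinearly, and the best ratio is the same for all $\xi$ and $\beta$.

The closest earlier work is that of Montanari and Subag [9, 10]. For $\beta=0$, on a sphere and for any ratio of equations to unknowns, they find the least residual reachable by algorithms that are Lipschitz functions of the coefficients. It is approached as the number of steps grows. We treat square systems only, but we find the optimum for each number of rounds and assume no continuity of the method.

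Orthogonal steps were introduced for spin glasses by Subag [15], and trust-region steps are classical [11]. We use the Gaussian conditioning technique of Bolthausen [5]. Benning and Döring [4] use such conditioning for gradient methods on Gaussian functions. The expected number of zeros of (1.4) with $a_0=0$ is studied in [3]. In other settings, see [12] for average-case optimality in one unknown, [6] for bounds on local order, and [17] for worst-case lower bounds for methods of Gauss–Newton type.

The convergence analysis and the matching lower bounds are in §2. Examples follow in §3.

## 2. SEMILOCAL CONVERGENCE ANALYSIS AND OPTIMALITY

We begin with the scalar sequences that replace the majorizing sequences. Given squared radii $0\le q_0<q_1<\dots<q_k$, put
$$\lambda_{-1}=0,\qquad\lambda_j=\xi'(q_j),\qquad\delta_j=\lambda_j-\lambda_{j-1},\qquad v_0=\xi(q_0),$$
and, for $j\ge1$,
$$\Delta_j=q_j-q_{j-1},\qquad v_j=\xi(q_j)-\xi(q_{j-1})-\lambda_{j-1}\Delta_j .$$
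For $\lambda\ge0$ define
$$\mu_\lambda(s)=\frac{1+(\lambda-\beta^2)s}{s(1+\lambda s)^2},\qquad I_\lambda=\{s>0:\ 1+3\lambda s+2\lambda(\lambda-\beta^2)s^2>0\}. \tag{2.1}$$
The set $I_\lambda$ is the interval of $s>0$ on which $\mu_\lambda'<0$. It contains every $s>0$ with $\mu_\lambda(s)\ge0$. Our recurrence is
$$R_0=\beta^2q_0,\qquad R_{j+1}=\Psi_j(R_j),\qquad E_j=R_j+v_j, \tag{2.2}$$
where
$$\Psi_j(R)=\sup_{s\in I_{\lambda_j}}\Big\{\frac R{1+\delta_js}+\mu_{\lambda_j}(s)\,(v_js-\Delta_{j+1})\Big\}. \tag{2.3}$$
On $[0,\infty)$ the function $\Psi_j$ is finite, nondecreasing and 1-Lipschitz. It is also nonnegative, as one sees by letting $\mu_{\lambda_j}(s)\downarrow0$. Finally, set
$$\rho_k=\inf\big\{\sqrt{E_k}:\ 0\le q_0<\dots<q_k\le r^2\big\},\qquad\tau=\theta^3=\frac1{1+2\theta}. \tag{2.4}$$

**LEMMA 1.** *Let $r>0$. There are $c,C>0$, depending only on $\xi,\beta,r$, for which the following hold.*

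(i) *$\rho_k\ge\exp(-C2^k)$ for all $k$.*

(ii) *Let $\gamma\le\beta^2$ and $r^2\ge t^\star$. If $q_0=0$ and $q_{j+1}=q_j-f(q_j)/f'(q_j)$, then $R_j=0$ and $E_j=f(q_j)$. Hence $\rho_k^2\le f(q_k)$.*

(iii) *If $\gamma>\beta^2$, then $\rho_k^2\ge c\,\tau^k$ for all $k$.*

(iv) *There is $r_0=r_0(\xi,\beta)$ such that $\limsup_{k\to\infty}\rho_k^{2/k}\le\tau$ whenever $r\ge r_0$.*

*Proof.* The constants $c,C$ may change from line to line.

(i) Let $\chi>0$, $\beta^2\chi<1$ and $\lambda_j\chi<1$. For $s=\chi/(1-\lambda_j\chi)$ we have
$$\mu_{\lambda_j}(s)=\frac{(1-\beta^2\chi)(1-\lambda_j\chi)^2}{\chi}>0 .$$
With this $s$, (2.3) gives
$$\frac{R_{j+1}}{1-\lambda_j\chi}\ge\frac{R_j}{1-\lambda_{j-1}\chi}+(1-\beta^2\chi)\Big(v_j+\lambda_j\Delta_{j+1}-\frac{\Delta_{j+1}}\chi\Big).$$
The last parenthesis is the increment of the sequence $\xi(q_j)-v_j-q_j/\chi$, whose initial term is nonpositive. Summing, and then adding $v_j\ge0$, we obtain
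$$E_j\ge(1-\lambda_{j-1}\chi)(1-\beta^2\chi)\Big(\xi(q_j)-\frac{q_j}\chi\Big)\qquad\text{if }\beta^2\chi<1,\ \lambda_{j-1}\chi<1. \tag{2.5}$$
With a small fixed $\chi$, this shows that $E_j\ge c$ or $q_j\ge c$. Since $v_j\ge a_Pq_j^{P-2}\Delta_j^2$, in both cases
$$\Delta_j^2\le CE_j\qquad(j\ge1). \tag{2.6}$$

Next fix $s$ so small that $\delta_js\le1$ and $\frac12\le s\mu_{\lambda_j}(s)\le1$ for all admissible radii. Then (2.3) gives $R_{j+1}\ge\frac12E_j-\Delta_{j+1}/s$. By (2.6), $E_j\le2E_{j+1}+C\sqrt{E_{j+1}}$, and so
$$E_{j+1}\ge c\min\{1,E_j\}^2. \tag{2.7}$$
As $E_0\ge a_0$, assertion (i) follows.

(ii) By convexity, $q_j$ increases strictly to $t^\star$, and $\lambda_j<\beta^2$. The definition of $q_j$ gives $v_j=f(q_j)=(\beta^2-\lambda_j)\Delta_{j+1}$. Therefore
$$\mu_{\lambda_j}(s)(v_js-\Delta_{j+1})=-\Delta_{j+1}\frac{\big(1-(\beta^2-\lambda_j)s\big)^2}{s(1+\lambda_js)^2}\le0,$$
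and $R_j=0$ by induction.

(iii) We have $\gamma>a_1$. Fix $\lambda_*$ and $\chi$ with
$$\max\{\beta^2,a_1\}<\lambda_*<1/\chi<\gamma .$$
Then $\xi(t)-t/\chi\ge(1-1/(\chi\gamma))a_0$ for $t\ge0$, so (2.5) yields
$$E_j\ge c\qquad\text{if }\lambda_{j-1}\le\lambda_*. \tag{2.8}$$

Suppose now that $\lambda_{j-1}>\lambda_*$. All radii from $q_{j-1}$ on then lie in a fixed compact interval on which $\xi''$ and $\xi'-\beta^2$ are positive. Define
$$K_j=\frac{\lambda_j-\beta^2}{\lambda_j^2}\,\delta_j^2\Delta_j,\qquad Z_j=R_j+\frac{K_j}{12\theta^4}. \tag{2.9}$$
Note that $c\Delta_j^3\le K_j\le C\Delta_j^3$. With $\kappa=\xi''(q_j)^2(\lambda_j-\beta^2)/\lambda_j^2$, we have
$$K_j=\kappa\Delta_j^3+O(\Delta_j^4),\qquad K_{j+1}=\kappa\Delta_{j+1}^3+O(\Delta_{j+1}^4).$$
Choose $s=2\theta/\delta_j$ in (2.3). Then
$$\frac1{1+\delta_js}=\tau,\qquad\mu_{\lambda_j}(s)=\frac{\kappa\Delta_j^2}{4\theta^2}+O(\Delta_j^3),\qquad v_js=\theta\Delta_j+O(\Delta_j^2).$$
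Apply the inequality $3a^2(a-b)\ge a^3-b^3$, valid for $a,b\ge0$, with $a=\theta\Delta_j$ and $b=\Delta_{j+1}$. It gives
$$R_{j+1}\ge\tau R_j+\frac\kappa{12\theta^4}\big(\tau\Delta_j^3-\Delta_{j+1}^3\big)-C\big(\Delta_j^4+\Delta_{j+1}^4\big).$$
Consequently, for a constant $C_1$,
$$(1+C_1\Delta_{j+1})Z_{j+1}\ge\tau(1-C_1\Delta_j)Z_j. \tag{2.10}$$

Let $i\le k$ be the last index for which $\lambda_{i-1}\le\lambda_*$ or $C_1\Delta_i>\frac12$. The index $0$ satisfies the first condition. By (2.6) and (2.8), $E_i\ge c$, which settles the case $i=k$.

If $i<k$, then $E_{i+1}\ge c$ by (2.7). Since $v_{i+1}\le C\Delta_{i+1}^2$, also $Z_{i+1}\ge c$. We multiply (2.10) over $i<j<k$ and use $\sum\Delta_j\le r^2$ to get
$$Z_k\ge c\,e^{-3C_1r^2}\tau^k .$$
Finally $Z_k\le CE_k$ by (2.6). This proves (iii).

(iv) In this part the constants depend only on $\xi$ and $\beta$. Fix $q_0\ge1$ with $\xi'(q_0)\ge2\beta^2$. Then $\mu_{\lambda_j}>0$ on $(0,\infty)$, and $R_1\le E_0$.

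For $j\ge1$ define $K_j$ by (2.9), and put $\omega_j=\delta_j/\lambda_j$ and $m_j(y)=\Delta_j\mu_{\lambda_j}(y/\delta_j)$. From $\lambda_j/2\le\lambda_j-\beta^2\le\lambda_j$ and (2.1) we get
$$\frac{K_j}{y(y+\omega_j)}\le m_j(y)\le\frac{K_j}{y^2}\qquad(y>0). \tag{2.11}$$
Convexity of $\xi'$ gives $v_j\le\delta_j\Delta_j/2$. Hence
$$R_{j+1}\le\sup_{y>0}\Big\{\frac{R_j}{1+y}+m_j(y)\Big(\frac y2-\frac{\Delta_{j+1}}{\Delta_j}\Big)\Big\}. \tag{2.12}$$
Fix $\phi\in(\theta,0.9)$ and a small $\Delta\in(0,0.1]$. We choose the radii in three stages.

*Constant steps.* Take $\Delta_j=\Delta$ up to the first index $j_1\ge1$ with $R_{j_1}\le K_{j_1}$. For $1\le j<j_1$, (2.12) gives
$$R_j-R_{j+1}\ge\inf_{y>0}\Big\{\frac{R_jy}{1+y}+m_j(y)\Big(1-\frac y2\Big)\Big\}.$$
For $y\ge1$ the braces are at least $R_j/2-K_j/16\ge R_j/4$. For $y\le1$ they are at least $\frac12\big[R_jy+K_j/(y(y+\omega_j))\big]$. Distinguishing $y\ge\omega_j$ from $y<\omega_j$, we find
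$$R_j-R_{j+1}\ge\tfrac14\min\big\{(R_j^2K_j)^{1/3},\ (R_jK_j/\omega_j)^{1/2}\big\}.$$
In particular $R_j\le E_0$ throughout this stage. Moreover $\delta_j\ge cq_j^{P-2}\Delta$ and $\lambda_j\le Cq_j^{P-1}$, so that $K_j\ge c\Delta^3/q_j$ and $K_j/\omega_j\ge c\Delta^2$. It follows that $R_j-R_{j+1}\ge cq_j^{-1/3}R_j^{2/3}\Delta$, and thus
$$R_{j+1}^{1/3}\le R_j^{1/3}-c\,q_j^{-1/3}\Delta .$$
Since $\int_1^\infty t^{-1/3}dt=\infty$, the index $j_1$ exists, and $q_{j_1}\le\bar q$ for some $\bar q$ independent of $\Delta$ and $\phi$. Put $r_0^2=\bar q+1$. The next two stages increase $q_j$ by at most $10\Delta\le1$.

*Geometric steps.* From $j_1$ on take $\Delta_{j+1}=\phi\Delta_j$. Let $\alpha=\frac12\big(1+\frac1{2\theta}\big)^2>1$. The function
$$\varphi(y)=\frac\alpha{1+y}+\frac{y/2-\theta}{y^2}$$
is concave in $1/y$ and stationary at $y=2\theta$. Hence $\varphi\le\varphi(2\theta)=\alpha\tau$.

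Assume $R_j\le\alpha K_j$, which is true for $j=j_1$. By (2.11), the braces in (2.12) are at most $K_j\varphi(y)$ if $y\ge2\phi$, and at most $K_j\big(\varphi(y+\omega_j)+\alpha\omega_j\big)$ if $y<2\phi$. Thus
$$R_{j+1}\le\alpha(\tau+\omega_j)K_j .$$
Now $\omega_j=O(\Delta)$, $K_{j+1}=\phi^3K_j(1+O(\Delta))$ and $\phi^3>\tau$. So, if $\Delta$ is small enough, the inequality $R_j\le\alpha K_j$ persists. Stop at an index $n$, and write $D=\Delta_n=\Delta\phi^{n-j_1}$. Then $R_n\le CD^3$.

*Final steps.* Take $\Delta_{n+i}=2^{1-2^i}D$ for $1\le i\le l$. By (2.11) and (2.12),
$$R_{n+i+1}-R_{n+i}\le\frac{K_{n+i}\Delta_{n+i}}{16\,\Delta_{n+i+1}}\le C\,2^{-2^{i+1}}D^3\qquad(0\le i<l).$$
Hence $R_{n+l}\le CD^3$. For large $k$ choose $l=\lceil\log_2k\rceil+1$ and $n=k-l$. Then $\Delta_k\le D^2$, so $v_k\le CD^4$ and $E_k\le CD^3$. This gives $\limsup\rho_k^{2/k}\le\phi^3$, and we let $\phi\downarrow\theta$. □

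We turn to the random system. An event is *overwhelming* if it fails with probability at most $e^{-cd}$, for some $c>0$ and all large $d$. We write $X\simeq Y$ if $|X-Y|\le\epsilon$ is overwhelming for every $\epsilon>0$. A vector or matrix is *Gaussian* if its entries in orthonormal bases are independent $N(0,1/d)$ variables. All bounds $o(d)$ are deterministic. Bases, eigenvectors and minimizers are chosen by fixed Borel rules.

We use two standard facts [16]. First, if a Gaussian vector $g$ is independent of a matrix $\Gamma$ and a vector $z$ of bounded norms, then
$$g^T\Gamma g\simeq d^{-1}\operatorname{tr}\Gamma,\qquad g^Tz\simeq0. \tag{2.13}$$
Second, for every $r$ there is $C$ such that the bound
$$\sup_{\|x\|\le r}\big(\|F(x)\|+\|F'(x)\|\big)\le C \tag{2.14}$$
is overwhelming. Indeed, the multilinear form $z_0^TW_p(z_1\otimes\dots\otimes z_p)$ is $N(0,1/d)$ at unit vectors, and its norm is at most twice its maximum over a net of $e^{O(d)}$ points.

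The next lemma explains the function $\mu_\lambda$.

**LEMMA 2.** *Let $\lambda\ge0$ and $M=\beta I+\sqrt\lambda A$, where $A$ is a Gaussian $d\times d$ matrix. There is $\sigma\ge0$ such that $\mu_\lambda$ maps $I_\lambda$ bijectively onto $(-\sigma,\infty)$. Denote the inverse by $s(\mu)$. If $J$ is the restriction of $M$ to a subspace of codimension $o(d)$, which may depend on $A$, then*
$$\min\operatorname{spec}(J^TJ)\simeq\sigma,\qquad d^{-1}\operatorname{tr}(J^TJ+\mu I)^{-1}\simeq s(\mu)\quad(\mu>-\sigma). \tag{2.15}$$

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$. By Dozier and Silverstein [7], the empirical spectral distribution of $M^TM$ converges almost surely to a law $\nu$ whose transform $s(\mu)=\int(t+\mu)^{-1}d\nu(t)$ satisfies
$$\frac1s=\frac{\beta^2}{1+\lambda s}+\mu(1+\lambda s),\qquad\text{that is,}\qquad\mu_\lambda(s(\mu))=\mu .$$
Let $\sigma=\min\operatorname{supp}\nu$. The function $s$ decreases on $(-\sigma,\infty)$ and maps it onto an interval $(0,\bar s)$. Differentiating the identity shows that $(0,\bar s)\subseteq I_\lambda$. If $\bar s\in I_\lambda$, the local inverse of $\mu_\lambda$ would continue $s$ analytically across $-\sigma$, with real values on the real axis. By Stieltjes inversion, this contradicts $\sigma\in\operatorname{supp}\nu$. Hence $(0,\bar s)=I_\lambda$.

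By Schultz [13], the norm of each polynomial in $A$ and $A^T$ converges almost surely to the norm of the same polynomial in a circular element and its adjoint. Applied to $CI-M^TM$ with $C$ large, this gives $\min\operatorname{spec}(M^TM)\to\sigma$.

The vector of singular values is a 1-Lipschitz function of the matrix in the Frobenius norm. By Gaussian concentration [16], the least singular value of $M$, and averages of Lipschitz functions of its singular values, therefore converge in the sense of $\simeq$. Finally, $J^TJ$ is a compression of $M^TM$ of codimension $o(d)$, and $\nu$ charges every neighbourhood of $\sigma$. Cauchy's interlacing theorem now gives (2.15). □

We also need a relation of Ostrowski type between consecutive residuals. Write $F(x)=\beta x+W\Phi(x)$, where
$$\Phi(x)=\bigoplus_{p=0}^P\sqrt{a_p}\,x^{\otimes p}\in H=\bigoplus_{p=0}^P(\mathbb R^d)^{\otimes p}$$
and $W:H\to\mathbb R^d$ is Gaussian. For a subspace $V\subseteq\mathbb R^d$, let $S(V)\subseteq H$ be spanned by the elementary tensors with at most one factor outside $V$. The restriction of $W$ to $S(V)$ determines $F$ and $F'$ at every point of $V$.

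Consider random subspaces $\{0\}=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_k$ of dimension $o(d)$, and points $u_j=w_0+\dots+w_j$ with $w_j\in V_j\cap V_{j-1}^\perp$. Let $\mathcal G_{-1}$ be the $\sigma$-field of the seed. Let $\mathcal G_j$ be generated by $\mathcal G_{j-1}$ and $W|_{S(V_j)}$. The linearized residuals are
$$\ell_0=\beta u_0,\qquad\ell_j=F(u_{j-1})+F'(u_{j-1})w_j\quad(j\ge1).$$
We call this a *path* with the fixed radii $q_0<\dots<q_k$ if, for all $j$:

- **(P1)** $\|u_j\|^2=q_j$, and $(V_j,w_j)$ is $\mathcal G_{j-1}$-measurable;
- **(P2)** $F'(u_{j-1})^T\ell_j\in V_j$.

Here $F'(u_{-1})$ stands for $\beta I$, so (P2) is automatic for $j=0$.

**LEMMA 3.** *Under $(\mathbf C_{\mathrm G})$, every path satisfies*
$$\|F(u_j)\|^2\simeq\|\ell_j\|^2+v_j\qquad(j\le k), \tag{2.16}$$
$$\min_{w\perp V_j,\ \|w\|^2=\Delta_{j+1}}\|F(u_j)+F'(u_j)w\|^2\simeq\Psi_j(\|\ell_j\|^2)\qquad(j<k). \tag{2.17}$$

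*Proof.* Given $\mathcal G_j$, $j\ge0$, the restriction of $W$ to $S(V_j)^\perp$ is Gaussian. This follows by induction, because $S(V_j)$ is $\mathcal G_{j-1}$-measurable, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

For $j\ge1$ and $z\perp V_j$, put
$$\psi_0=\Phi(u_j)-\Phi(u_{j-1})-\Phi'(u_{j-1})w_j,\qquad\psi(z)=\big(\Phi'(u_j)-\Phi'(u_{j-1})\big)z .$$
Expand $u_j=u_{j-1}+w_j$. Each resulting tensor has at least two factors orthogonal to $V_{j-1}$. So $\psi_0$ and $\psi(z)$ lie in $S(V_j)\cap S(V_{j-1})^\perp$. The same expansion gives
$$\|\psi_0\|^2=v_j,\qquad\langle\psi_0,\psi(z)\rangle=0,\qquad\langle\psi(z),\psi(z')\rangle=\delta_j\langle z,z'\rangle .$$
For $j=0$ these identities hold with $\psi_0=\Phi(u_0)$ and $\psi(z)=\Phi'(u_0)z$, and all of $W$ is Gaussian given $\mathcal G_{-1}$. In either case,
$$F(u_j)=\ell_j+\sqrt{v_j}\,g,\qquad F'(u_j)=F'(u_{j-1})+\sqrt{\delta_j}\,A_j\quad\text{on }V_j^\perp, \tag{2.18}$$
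where $g$ and $A_j$ are independent and Gaussian given $\mathcal G_{j-1}$. By (2.14), $\|\ell_j\|$ is bounded on an overwhelming event. So (2.13) gives (2.16).

Extend each $A_i$ to $\mathbb R^d$ by an auxiliary independent Gaussian matrix on $V_i$. Each extended matrix is Gaussian given the earlier ones, so $A_0,\dots,A_j$ are independent. By (2.18), the operator $J=F'(u_j)|_{V_j^\perp}$ is a restriction of
$$\beta I+\sum_{i\le j}\sqrt{\delta_i}\,A_i .$$
Thus Lemma 2 applies to $J$, with $\lambda=\lambda_j$.

Fix $\mu>-\sigma$ and put $\Gamma_\mu=I-J(J^TJ+\mu I)^{-1}J^T$. On an overwhelming event, $\Gamma_\mu$ has bounded norm and
$$b^T\Gamma_\mu b=\min_w\big(\|b+Jw\|^2+\mu\|w\|^2\big)\qquad(b\in\mathbb R^d). \tag{2.19}$$
From (2.13) and (2.15),
$$g^T\Gamma_\mu g\simeq\mu s(\mu),\qquad g^T\Gamma_\mu\ell_j\simeq0. \tag{2.20}$$

It remains to evaluate $\ell_j^T\Gamma_\mu\ell_j$. We may work on the event $\ell_j\ne0$ and put $e=\ell_j/\|\ell_j\|$. By (P2) and (2.18), $J^Te=\sqrt{\delta_j}\,h$, where $h$ is the projection of $A_j^Te$ onto $V_j^\perp$. Hence
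$$J^TJ=B+\delta_jhh^T,\qquad B=J^T(I-ee^T)J .$$
Given $\mathcal G_{j-1}$, the vector $h$ is Gaussian and independent of $B$. If $z$ is a unit eigenvector for the least eigenvalue of $B$, then
$$0\le\min\operatorname{spec}(J^TJ)-\min\operatorname{spec}B\le\delta_j(h^Tz)^2\simeq0 .$$
The two matrices differ by rank at most one, so both relations in (2.15) also hold for $B$. The Sherman–Morrison formula and (2.13) now yield
$$e^T\Gamma_\mu e=\frac1{1+\delta_jh^T(B+\mu I)^{-1}h}\simeq\frac1{1+\delta_js(\mu)} .$$
Together with (2.20) this gives, for $b=F(u_j)$,
$$b^T\Gamma_\mu b\simeq\frac{\|\ell_j\|^2}{1+\delta_js(\mu)}+v_j\,\mu s(\mu). \tag{2.21}$$

Minimization of a quadratic function on a sphere has no duality gap [14]. That is, the left side of (2.17) equals
$$\sup\big\{b^T\Gamma_\mu b-\mu\Delta_{j+1}:\ \mu>-\min\operatorname{spec}(J^TJ)\big\}.$$
If we replace $b^T\Gamma_\mu b$ by the right side of (2.21), and the range by $\mu>-\sigma$, we obtain $\Psi_j(\|\ell_j\|^2)$.

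To justify this replacement, note that both sides of (2.21) are nondecreasing in $\mu$, bounded above, and nonnegative for $\mu>0$. Since $\Delta_{j+1}>0$, both suprema may be restricted to a fixed bounded range of $\mu$. By monotonicity and the first relation in (2.15), each is then within $2\epsilon\Delta_{j+1}$ of the corresponding maximum over a fixed finite grid $-\sigma+\epsilon,-\sigma+2\epsilon,\dots$, on an overwhelming event. Applying (2.21) on this grid proves (2.17). □

Given $0\le q_0<\dots<q_k$, we define the *orthogonal trust-region method* (OTRM). It starts from a fixed $u_0$ with $\|u_0\|^2=q_0$, and sets $u_{j+1}=u_j+w_{j+1}$, where
$$w_{j+1}\in\operatorname{argmin}\big\{\|F(u_j)+F'(u_j)w\|:\ w\perp u_0,\dots,u_j,\ \ \|w\|^2=\Delta_{j+1}\big\}. \tag{2.22}$$
We can now identify the optimal residual.

**THEOREM 4.** *Assume $(\mathbf C_{\mathrm G})$. Fix $r>0$ and $k\ge1$.*

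(a) *For every fixed choice of radii, (OTRM) satisfies $\|u_j\|^2=q_j$ and $\|F(u_j)\|^2\simeq E_j$ for $0\le j\le k$. Hence, for every $\epsilon>0$, suitable radii give $\|u_k\|\le r$ and, with overwhelming probability, $\|F(u_k)\|\le\rho_k+\epsilon$.*

(b) *For every method with $k$ rounds and every $\epsilon>0$, with overwhelming probability either $\|\hat x\|>r$ or $\|F(\hat x)\|\ge\rho_k-\epsilon$.*

*Proof.* (a) Put $V_j=\operatorname{span}\{u_0,\dots,u_j\}$. Condition (P1) is clear. The Lagrange condition for (2.22) says that the projection of $F'(u_j)^T\ell_{j+1}$ onto $V_j^\perp$ is a multiple of $w_{j+1}$. This gives (P2). Moreover, $\|\ell_{j+1}\|^2$ is the minimum in (2.17). By induction $\|\ell_j\|^2\simeq R_j$, and (2.16) completes the proof of (a).

(b) On any path, $\|\ell_{j+1}\|^2$ is at least the minimum in (2.17). As $\Psi_j$ is nondecreasing and 1-Lipschitz, Lemma 3 shows that
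$$\|F(u_k)\|\ge\rho_k-\epsilon\quad\text{is overwhelming on every path with }q_k\le r^2. \tag{2.23}$$
We shall construct $e^{o(d)}$ paths, one of which ends near $\hat x$ whenever $\|\hat x\|\le r$.

*The paths.* Let $X_0,\dots,X_{k-1}$ be the sets queried by the method, and let $X_k=\{\hat x\}$. Fix a large integer $N$ and put $d_n=2^n(m+1)$. Let $\mathcal N_n\subset\mathbb R^{d_n}$ consist of the vectors whose length belongs to $\{1/N,2/N,\dots,\lceil Nr\rceil/N\}$ and whose direction belongs to a fixed $1/N$-net of the unit sphere with at most $(3N)^{d_n}$ points.

A *label* is a deterministic sequence $(n_j,c_j)_{0\le j\le k}$ with $0\le n_j<N^2$ and $c_j\in\mathcal N_{n_j}$. There are $e^{o(d)}$ labels.

Each label defines a path with $X_j\subset V_j$, as follows. Suppose that $V_{j-1}$ and $u_{j-1}$ have been constructed. Then $X_j$ is $\mathcal G_{j-1}$-measurable, since $\mathcal G_{j-1}$ determines all earlier answers. Let $\Pi$ be the projection onto $V_{j-1}^\perp$, and put
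$$T=F'(u_{j-1})\Pi,\qquad b=F(u_{j-1}),$$
with $T=\beta I$ and $b=0$ when $j=0$. Choose $\mathcal G_{j-1}$-measurable subspaces $Y_0\subset\dots\subset Y_{N^2}$ of $V_{j-1}^\perp$, with orthonormal bases, such that
$$\dim Y_n=d_n,\qquad\Pi X_j\cup\{T^Tb\}\subset Y_0,\qquad T^TT\,Y_n\subseteq Y_{n+1}.$$
Let $w_j$ be the vector of $Y_{n_j}$ with coordinates $c_j$, and set $V_j=V_{j-1}\oplus Y_{n_j+1}$. Then (P1) holds with $q_j=\sum_{i\le j}\|c_i\|^2$. Condition (P2) holds because
$$\Pi F'(u_{j-1})^T\ell_j=T^Tb+T^TTw_j\in Y_{n_j+1}.$$

*The union bound.* The radii of these paths belong to a finite family that does not depend on $d$. For each member of the family with $q_k\le r^2$, and each $d$, select the label with these radii for which the inequality in (2.23) is most likely to fail. Statement (2.23) applies to the selected paths. So the failure probabilities are at most $e^{-cd}$, with one $c>0$ for all labels. Therefore, with overwhelming probability, $\|F(u_k)\|\ge\rho_k-\epsilon$ holds simultaneously for all labels with $q_k\le r^2$.

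*Approximation of the output.* Let $\epsilon<1$. Consider an outcome with $\|\hat x\|\le r$, and put $x=(1-\epsilon)\hat x$. We choose a label one entry at a time.

At stage $j$, the $N^2$ spaces $Y_{n+1}\cap Y_n^\perp$ are mutually orthogonal. So for some $n=n_j$ the projection of $x$ onto this space has norm at most $r/N$. Then choose $c_j$ so that $w_j$ is within $(1+r)/N$ of the projection of $x$ onto $Y_{n_j}$. Since $x\in V_k$,
$$\|u_k-x\|\le\frac{(k+1)(1+2r)}N\le\epsilon r,$$
provided that $N$ was taken large enough. Thus $q_k\le r^2$ and $\|u_k-\hat x\|\le2\epsilon r$. By (2.14) and the union bound, such an outcome satisfies $\|F(\hat x)\|\ge\rho_k-(1+2Cr)\epsilon$, unless it lies in an event of exponentially small probability. As $\epsilon$ is arbitrary, (b) follows. □

Let $k(\varepsilon)$ be the least number of rounds with which some method returns $\hat x\in\overline U(0,r)$ satisfying $\|F(\hat x)\|\le\varepsilon$, with probability tending to one as $d\to\infty$.

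**THEOREM 5.** *Assume $(\mathbf C_{\mathrm G})$.*

(a) *If $\gamma<\beta^2$ and $r^2\ge t^\star$, then*
$$k(\varepsilon)=\log_2\ln(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

(b) *If $\gamma>\beta^2$, then for every $r>0$ there is $c>0$ such that $\rho_k\ge c\,\theta^{3k/2}$ for all $k$. If also $r\ge r_0(\xi,\beta)$, then (1.6) holds and*
$$\lim_{\varepsilon\to0}\frac{k(\varepsilon)}{\ln(1/\varepsilon)}=\frac2{3\ln(1/\theta)}\approx2.204 .$$

*Proof.* By Theorem 4,
$$\min\{k:\rho_k\le\varepsilon\}\le k(\varepsilon)\le\min\{k:\rho_k<\varepsilon\}.$$
If $\gamma<\beta^2$, then $t^\star$ is a simple zero of $f$, and Newton's sequence for $f$ satisfies $f(q_k)\le C\exp(-c2^k)$. So (a) follows from Lemma 1(i) and (ii). Part (b) follows from Lemma 1(iii) and (iv). □

**REMARK 6.**

1) Suppose that (1.5) fails, and start (TSNM) at a point independent of $F$. For each fixed $n$, with overwhelming probability, $x_n$ is undefined, or lies outside $\overline U(0,r)$, or satisfies $\|F(x_n)\|\ge c\tau^n$. Here $\tau=0.40355\ldots$ and $c>0$ does not depend on $n$. The same holds for every variant with two rounds per iteration, including damped variants and variants with memory.

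2) The order of the limits matters. We claim nothing about $k\to\infty$ at fixed $d$, where Newton's method is locally quadratic at each regular zero. Our statements concern residuals, not distances to an exact zero.

3) Theorem 4 also covers the borderline case $\gamma=\beta^2$. There Lemma 1(ii) gives $\limsup\rho_k^{1/k}\le\frac12$ for $r^2\ge t^\star$. We do not determine the exact ratio in this case.

4) For $\beta=0$, the formal limit of (2.2) as the steps tend to zero is
$$\frac{dR}{dq}=-\inf_{s>0}\Big\{R\,\xi''(q)s+\frac1{s(1+\xi'(q)s)}\Big\}.$$
This is the equation of Montanari and Subag [9, (23)] for square systems. The constant (1.6) comes from the term $v_j$, which vanishes in that limit.

## 3. NUMERICAL EXAMPLES

**Quadratic systems.** Let $\beta=1$ and $\xi(t)=\eta+\frac L2t^2$. Then $F'(0)=I$ and
$$\mathbb E\|F(0)\|^2=\eta,\qquad\mathbb E\|(F'(x)-F'(y))z\|^2=L\|x-y\|^2$$
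for unit vectors $z\perp x-y$. Since $\gamma=\sqrt{2L\eta}$, condition (1.5) reads $L\eta\le\frac12$. The radii of Lemma 1(ii) are the terms $\bar t_0,\bar s_0,\bar t_1,\bar s_1,\dots$ of the majorizing sequence (2.66) in [2].

Take $L=2.6$ and $\eta=0.1$, the values used in [2], and let $r^2\ge0.12$. Lemma 1(ii) gives $\rho_k\le\sqrt{1.3}\,\Delta_k$, with the values in Table 1.

| Rounds $k$ | $\Delta_k$ | Upper bound on $\rho_k$ |
|---|---|---|
| 2 | $1.76\cdot10^{-2}$ | $2.1\cdot10^{-2}$ |
| 4 | $6.27\cdot10^{-7}$ | $7.2\cdot10^{-7}$ |
| 6 | $1.02\cdot10^{-24}$ | $1.2\cdot10^{-24}$ |

*Table 1. Bounds on the limiting residual for $L\eta=0.26$.*

Now take $\eta=0.2$, so that $L\eta=0.52$. By Theorem 5(b), in a large ball each further decimal digit costs the best method asymptotically about $5.07$ rounds.

**Kostlan systems.** Let $\beta=0$ and $\xi(t)=(1+t)^P$. Condition (1.5) always fails, so (1.6) holds in large balls for every degree $P\ge2$. For $P=2$ and $q_0=0$, the recurrence gives
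$$E_1=\big(\sqrt{1+2q_1}-\sqrt{2q_1}\big)^2+q_1^2 .$$
With $q_1=\frac14$, one step of (OTRM) lowers the limiting residual from $1$ to about $0.575$.
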